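# Learning on Every Subpopulation at Its Own Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis class may be very complex on the whole input space and simple on parts of it. We ask whether one algorithm, given no information about subpopulations, can be as accurate on each of them as a specialist trained for that subpopulation alone. Empirical risk minimization fails at this task under label noise. We show that the task is nevertheless achievable for every well-specified class, simultaneously over all measurable subpopulations, including those selected after training. For classification with Massart noise, the error on a subpopulation depends only on the VC dimension of the class restricted to it, and our bound is optimal up to a constant. For regression over an arbitrary bounded class, we match the specialist's distribution-free minimax risk up to logarithmic factors, at any rate no faster than parametric. We also treat general classification noise, and prove that noise conditions, unlike complexity conditions, cannot be localized. The main tool is a packing lemma: for any class, a few representatives approximate all the large subpopulations on which the class is simple.

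## 1. Introduction and Main Results

Guarantees in learning theory usually concern the average error over a population. A predictor with small average error can still be useless on a minority, a rare disease subtype or a region of the feature space. Multicalibration (Hébert-Johnson et al., 2018) and multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022) address this by protecting a list of groups. The list has to be supplied in advance, and the error bounds grow with its complexity.

Subpopulations also differ in how hard they are to learn. Halfspaces in a Hilbert space have infinite VC dimension, but dimension $d+1$ on each $d$-dimensional flat. Monotone functions on a partially ordered set may be unlearnable, although they are easy to learn on each chain. A specialist who is told the subpopulation can discard all other data and obtain the rate of the restricted class. Can a single algorithm that is told nothing match all specialists at once?

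Positive answers are known for particular smoothness classes, where local averaging applies. To our knowledge, the question has been open for general classes. The difficulty is that the gain from fitting noise on the complex part of the domain can outweigh all the evidence on the simple part. We answer the question for well-specified classification and regression.

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, $n\ge3$, be drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$, with marginal $P$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. Let $\mathcal F$ be a class of measurable functions from $\mathcal X$ to $[-1,1]$. A *subpopulation* is any measurable $A\subseteq\mathcal X$ with $P(A)>0$, and $P_A=P(\cdot\mid A)$. For $S\subseteq[n]$, let $\widehat P_S$ be the empirical measure of $(x_i)_{i\in S}$.

We write $Qf=\int f\,dQ$, $\|f\|_Q^2=Qf^2$ and $\operatorname{Log}u=\max\{1,\log u\}$. A level $\delta\in(0,1)$ is fixed. The constants $C,c_0,c_1,\dots$ are absolute, and $C$ may change between occurrences. A maximum over an empty set is zero. Suprema and selections are assumed measurable, which is automatic for countable $\mathcal X$.

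We measure the complexity of $\mathcal F$ on a set $A$ by the uniform entropy
$$H_A(t)=\sup_Q\log N(\mathcal F,\|\cdot\|_Q,t).$$
Here $Q$ ranges over finitely supported probability measures on $A$, and $N$ is the least number of closed balls of radius $t$, centered in $\mathcal F$, that cover $\mathcal F$. For a $\{\pm1\}$-valued class, put $d_A=\max\{1,\mathrm{VC}(\mathcal F|_A)\}$. We use the classical bounds (Dudley, 1978; Haussler, 1995; van der Vaart and Wellner, 1996)
$$H_A(1/256)\le c_0d_A,\qquad \mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\epsilon_if(u_i)\Big|\le C\sqrt{m\,d_A},\tag{1}$$
where $c_0\ge1$, $u_1,\dots,u_m\in A$, and the $\epsilon_i$ are independent random signs. Both $d_{\mathcal X}$ and $H_{\mathcal X}(t)$ may be infinite. We work under one of two assumptions.

**Assumption 1 (classification).** The labels and the members of $\mathcal F$ take values in $\{\pm1\}$, and $\mathcal F$ contains a Bayes classifier $f_c$, that is, $f_cf_\rho=|f_\rho|$.

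**Assumption 2 (regression).** We have $f_\rho\in\mathcal F$, and for some $\sigma\ge1$, $\mathbb E[e^{s(y-f_\rho(x))}\mid x]\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$.

Our algorithms construct their own groups from the unlabeled inputs. For a scale $t>0$, define the clipped differences and the induced pseudometric on probability measures,
$$\psi^t_{f,g}=\max\Big\{-1,\min\Big\{\frac{f-g}{t},1\Big\}\Big\},\qquad D_t(Q,Q')=\sup_{f,g\in\mathcal F}\Big|\,Q|\psi^t_{f,g}|-Q'|\psi^t_{f,g}|\,\Big|.$$

**Definition 1.** A *complexity at scale $t$* is a map $\mathsf d$ from subsets of $\mathcal X$ to $\{1,2,\dots,\infty\}$ that is nondecreasing under inclusion and satisfies $H_A(t/256)\le c_0\,\mathsf d(A)$.

For $d,j\in[n]$, a set $S\subseteq[n]$ is *$(d,j)$-admissible* if $|S|\ge n2^{-j}$ and $\mathsf d(\{x_i:i\in S\})\le d$. A *representative family* $\mathcal S_{d,j}$ is a maximal collection of $(d,j)$-admissible sets such that $D_t(\widehat P_S,\widehat P_{S'})>1/8$ for distinct members. It is chosen without using the labels, and it is empty if $d>n$ or $j>n$. We set
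$$\ell_{d,j}=dj+\log(1/\delta).$$

For classification, take $t=1$ and $\mathsf d(A)=d_A$. The first algorithm minimizes the largest normalized regret over the representatives:
$$\hat f\in\arg\min_{g\in\mathcal F}\ \max_{d,j}\ \max_{S\in\mathcal S_{d,j}}\frac{R_S(g)}{\sqrt{|S|\,\ell_{d,j}}},\qquad R_S(g)=\max_{f\in\mathcal F}\sum_{i\in S}y_i\big(f(x_i)-g(x_i)\big).\tag{2}$$

**Theorem 1.** *Suppose Assumption 1 holds and $|f_\rho|\ge h>0$ almost surely. With probability at least $1-\delta$, every subpopulation $A$ with $d_A<\infty$ satisfies*
$$P\big(A\cap\{\hat f\ne f_c\}\big)\le C\,\frac{d_A\operatorname{Log}(nh^2/d_A)+\log(1/\delta)}{nh^2}.$$

For $A=\mathcal X$ this is the rate of Massart and Nédélec (2006). The theorem gives that rate on all subpopulations at once, each with its own dimension. The algorithm does not know $h$, and $A$ may be chosen by an auditor who has seen $\mathbf z$, $\hat f$ and $\rho$.

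**Remark.** Without noise, the proof gives the same bound, with $h=1$, for every hypothesis consistent with the sample. This extends the $\varepsilon$-net theorem of Haussler and Welzl (1987) to set systems of infinite VC dimension. With probability $1-\delta$, a sample of size $C(d\log(e/\varepsilon)+\log(1/\delta))/\varepsilon$ meets every member that contains a set of mass $\varepsilon$ on which the system has dimension at most $d$.

Our second result removes the margin condition. The excess misclassification error contributed by $A$ is
$$\mathcal E_A(g)=\int_{A\cap\{g\ne f_c\}}|f_\rho|\,dP.$$
Let $U_{f,g}=\{i:f(x_i)=1,\ g(x_i)=-1\}$. For $d\in[n]$, let $\mathcal T_d$ be a smallest family of subsets of $[n]$, chosen without the labels, with the following property. Whenever $S\subseteq U_{f,g}$ for some $f,g\in\mathcal F$, and $\mathcal F$ has VC dimension at most $d$ on $\{x_i:i\in S\}$, some $T\in\mathcal T_d$ satisfies $S\subseteq T\subseteq U_{f,g}$. Put $L_d=d\log^2n+\log(1/\delta)$ and
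$$\tilde f\in\arg\min_{g\in\mathcal F}\ \max_{d\in[n]}\ \max_T\frac{\big[-\sum_{i\in T}y_ig(x_i)\big]_+}{\sqrt{|T|\,L_d}},\tag{3}$$
where $T$ ranges over the nonempty members of $\mathcal T_d$ on which $g(x_i)$ is constant.

**Theorem 2.** *Suppose Assumption 1 holds, and let $\pi(h)=P(|f_\rho|<h)$. With probability at least $1-\delta$, every subpopulation $A$ with $d_A<\infty$ satisfies*
$$\mathcal E_A(\tilde f)\le C\inf_{0<h\le1}\bigg\{\frac{L_{d_A}}{nh}+\sqrt{\frac{\pi(h)L_{d_A}}{n}}\bigg\}.$$

In particular, $\mathcal E_A(\tilde f)\le C\sqrt{L_{d_A}/n}$ with no noise condition. Under the condition $\pi(h)=O(h^a)$ of Tsybakov (2004), the rate is $(L_{d_A}/n)^{(1+a)/(2+a)}$.

For regression we use all scales $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge1/(2n)$. At scale $t$, take $\mathsf d(A)=\lfloor H_A(t/256)\rfloor+1$ and denote the representative families by $\mathcal S^t_{d,j}$. For $S\in\mathcal S^t_{d,j}$, choose without the labels a smallest $t/256$-cover $\mathcal N^t_S\subseteq\mathcal F$ in $\|\cdot\|_{\widehat P_S}$, so that $|\mathcal N^t_S|\le e^d$. With $\ell'_{d,j}=dj+\log(2n/\delta)$, let
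$$\Phi(g)=\max_{t,d,j}\ \max_{S\in\mathcal S^t_{d,j}}\ \max_{f,f'\in\mathcal N^t_S}\frac{\big|\sum_{i\in S}\psi^t_{f,f'}(x_i)\,(y_i-g(x_i))\big|}{\sqrt{|S|\,\ell'_{d,j}}}.\tag{4}$$
The estimator $f_{\mathbf z}$ is any member of $\mathcal F$ with $\Phi(f_{\mathbf z})\le\inf_{\mathcal F}\Phi+1$. It does not depend on $\sigma$.

**Theorem 3.** *Suppose Assumption 2 holds. With probability at least $1-\delta$, every subpopulation $A$ and every $0<t\le2$ satisfy*
$$P\big(A\cap\{|f_{\mathbf z}-f_\rho|\ge t\}\big)\le C\sigma^2\,\frac{H_A(t/512)\log n+\log(n/\delta)}{nt^2}.$$

**Corollary 1.** *On the same event, if $H_A(t)\le Bt^{-\beta}$ for $0<t\le1$, where $B\ge1$ and $\beta>0$ may depend on $A$, then*
$$\|f_{\mathbf z}-f_\rho\|_{P_A}^2\le C_\beta\Big(\frac{\sigma^2B\log(n/\delta)}{nP(A)}\Big)^{\frac2{2+\beta}},$$
*where $C_\beta$ depends only on $\beta$.*

For example, in monotone regression on a partially ordered set, one estimator attains the rate $(\log n/(nP(A)))^{2/3}$ on all chains $A$.

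The comparison with specialists needs no entropy assumption. Define
$$r_A(l)=\sup_Q\ \inf_{g}\ \sup_{f\in\mathcal F}\mathbb E\|g-f\|_Q^2,\qquad \bar r_A(k)=\max_{l\in\mathbb N,\ 1\le l\le k}\frac lk\,r_A(l).$$
Here $Q$ is finitely supported on $A$. The estimator $g$ knows $A$ and $Q$, and observes $f$ at $l$ independent inputs from $Q$ with $N(0,\sigma^2)$ noise. Passing from $r_A$ to $\bar r_A$ only excludes decay faster than the parametric rate. The two agree at integers whenever $l\,r_A(l)$ is nondecreasing.

**Theorem 4.** *For every class $\mathcal F$, on the event of Theorem 3, every subpopulation with $k=nP(A)\ge1$ satisfies*
$$\|f_{\mathbf z}-f_\rho\|_{P_A}^2\le C(\log n)^3\Big(\bar r_A(k)+\frac{\sigma^2\log(e/\delta)}{k}\Big).$$

Our last result gives lower bounds. In each part Assumption 1 holds, and $A$ is fixed before the sample is drawn.

**Theorem 5.**

*(a) There are a class, a distribution with $|f_\rho|\equiv1/3$, and a set $A$ with $P(A)=1/4$ and $d_A=1$, such that with probability at least $1-2e^{-n/72}$ every empirical risk minimizer differs from $f_c$ on all of $A$.*

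*(b) Let $0<h\le1/2$, $M=nh^2/d\ge2^{10}$ and $\varepsilon=1/\lceil80M/\log M\rceil$. There is a class of VC dimension $d$ such that, for every learner $g$, some distribution with $|f_\rho|\equiv h$ and some $A$ with $P(A)=\varepsilon$ satisfy*
$$\mathbb E\,P(A\cap\{g\ne f_c\})\ge\varepsilon/2\qquad\text{or}\qquad\mathbb E\,P(g\ne f_c)\ge\sqrt\varepsilon.$$

*(c) Let $\mathcal F$ consist of the two constant classifiers on a suitable finite domain. For every learner $g$, there are a distribution and a set $A$ with $P(A)=1/\lceil4\sqrt n\rceil$ such that the labels are noiseless on $A$ and $\mathbb E\,\mathcal E_A(g)\ge P(A)/3$.*

With $\delta=1/M$, Theorem 1 gives expected error $O(\varepsilon)$ in (b), so it is optimal up to a constant. A specialist's bound has $nP(A)$ in place of $n$ inside the logarithm, and (b) shows that no single learner achieves this for all $A$. Part (c) shows that the margin condition cannot be imposed on $A$ alone. It also shows that the general bound $\sqrt{L_{d_A}/n}$ cannot gain a factor $\sqrt{P(A)}$.

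Section 2 compares these results with earlier work. Section 3 splits the error on a subpopulation into a sampling term and a term determined by the representatives. Section 4 completes the proofs.

## 2. Related Work and Discussion

Multi-group learning is closest to our goal. Rothblum and Yona (2021) and Tosh and Hsu (2022) compete with the best hypothesis on each group of a given family $\mathcal G$. For finite classes, the latter obtain conditional excess risk of order $\sqrt{\log(|\mathcal F||\mathcal G|)/(nP(A))}$. Those results allow misspecification, which ours do not. However, they require $\mathcal G$ as an input, and they become vacuous when $\mathcal G$ contains all measurable sets. Distributionally robust methods (Hashimoto et al., 2018; Duchi and Namkoong, 2021) need no list of groups. They optimize the worst risk among sufficiently large groups, and do not give each group a rate determined by its own complexity.

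Rates that depend on local complexity are known for special classes. Variable bandwidths adapt to local smoothness (Lepski et al., 1997). Nearest neighbor rules adapt to local dimension and margin (Kpotufe, 2011; Balsubramani et al., 2019), and have a minimax theory under covariate shift (Zamolodtchikov, 2026). For kernel classes, Ma et al. (2023) obtain rates governed by the eigenvalues under the test distribution, with tuning that depends on that distribution. They also show that constrained least squares is suboptimal. Wang (2023) performs the tuning with unlabeled test data. All of these methods use a metric or Hilbert structure that a general class lacks.

Several of our ingredients are known.

- Constraining residuals over a multiscale family goes back to Nemirovski (1985); see also Dümbgen and Spokoiny (2001).
- Criterion (2) is a scaled minimax regret criterion, as studied by Agarwal and Zhang (2022) for a given family of weights.
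- Testing two candidates where they differ appears in Yatracos (1985) and, for regression under distribution shift, in Amortila et al. (2024).
- The count of disjoint events in Lemma 2 has the form of the packing argument in differential privacy (Hardt and Talwar, 2010).
- Theorem 2 uses the disambiguation theorem of Alon et al. (2021).
- Lemma 5 uses the comparison of local and global entropy in Yang and Barron (1999).

The new step is to derive the test sets from the class itself. The collection of all sets on which $\mathcal F$ is simple is closed under taking subsets, so it typically has infinite VC dimension and admits no uniform convergence. It nevertheless has small metric entropy in $D_t$, and this suffices. We use this fact twice: under the empirical measure to build the algorithm, and under $P$ to cover all subpopulations at once.

The results are statistical, and we make no claim of computational efficiency. We have not shown that the logarithmic factors in Theorems 2–4 are optimal. The benchmark in Theorem 4 is a worst case over marginals on $A$, and may exceed the minimax risk for the particular marginal $P_A$.

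## 3. Error Decomposition

Fix a scale $t$ and a complexity $\mathsf d$ at that scale, and write $\psi_{f,g}=\psi^t_{f,g}$. This section does not involve the labels. We first show that $O(d)$ points determine a measure on a simple set to constant accuracy in $D_t$.

**Lemma 1.** *There is an absolute integer $c_1\ge512$ with the following property. Let $Q$ be a probability measure concentrated on a set of complexity at most $d$, and let $Q_m$ be the empirical measure of $m\ge c_1d$ independent draws from $Q$. Then*
$$\Pr\{D_t(Q,Q_m)>1/16\}\le e^{-m/512}.$$

*Proof.* Given the draws $u_1,\dots,u_m$, the class $\mathcal F$ has a $t/256$-cover in $\|\cdot\|_{Q_m}$ with at most $e^{c_0d}$ elements. Clipping is 1-Lipschitz, so the functions $|\psi_{f,g}|$ have a $1/128$-cover in $L^1(Q_m)$ by at most $e^{2c_0d}$ functions with values in $[0,1]$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
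$$\mathbb E D_t(Q,Q_m)\le2\,\mathbb E\sup_{f,g}\Big|\frac1m\sum_{i=1}^m\epsilon_i|\psi_{f,g}(u_i)|\Big|\le\frac1{64}+2\sqrt{\frac{4c_0d+2}{m}}.$$
This is at most $1/32$ for $c_1=\lceil2^{14}(4c_0+2)\rceil$. Changing one draw changes $D_t(Q,Q_m)$ by at most $1/m$, so McDiarmid's inequality completes the proof. ∎

The next lemma is the key estimate. Its measures may live on different sets, and $\mathcal F$ may be arbitrarily complex elsewhere.

**Lemma 2.** *Let $\mu,Q_1,\dots,Q_J$ be probability measures with $pQ_a\le\mu$ for all $a$, where $0<p\le1$. Suppose that each $Q_a$ is concentrated on a set of complexity at most $d$, and that $D_t(Q_a,Q_b)>1/8$ for $a\ne b$. Then $J\le2p^{-c_1d}$.*

*Proof.* Let $m=c_1d$. Let $E_a\subseteq\mathcal X^m$ consist of the tuples whose empirical measure is within $1/16$ of $Q_a$ in $D_t$. These sets are disjoint by the triangle inequality. Lemma 1 gives $Q_a^m(E_a)\ge1/2$, and hence $\mu^m(E_a)\ge p^m/2$. Summing over $a$ gives $Jp^m/2\le1$. ∎

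Every $(d,j)$-admissible set satisfies $2^{-j}\widehat P_S\le\widehat P_{[n]}$. Therefore
$$|\mathcal S_{d,j}|\le2\cdot2^{c_1dj}.\tag{5}$$
In union bounds we also use $\sum_{d,j\ge1}e^{-dj}\le e/(e-1)^2<1$.

**Lemma 3.** *Let $c_2=512(c_1+4)$. With probability at least $1-\delta/2$, the following holds for all $d,j\ge1$ with $n2^{-j}\ge c_2\ell_{d,j}$. For every subpopulation $A$ with $P(A)\ge2^{1-j}$ and $\mathsf d(A)\le d$, some $S\in\mathcal S_{d,j}$ satisfies $D_t(P_A,\widehat P_S)\le5/16$.*

*Proof.* Fix such a pair $(d,j)$ and put $k=n2^{-j}$. Then $d,j\le n$ and $k\ge c_1d$.

Among the measurable sets $B$ with $P(B)\ge2^{1-j}$ and $\mathsf d(B)\le d$, choose a maximal family $\mathcal B$ whose measures $P_B$ are more than $1/8$ apart in $D_t$. By Lemma 2 with $\mu=P$, such a family exists and $|\mathcal B|\le2\cdot2^{c_1dj}$. It does not depend on the sample.

For $B\in\mathcal B$, let $S_B=\{i:x_i\in B\}$. Chernoff's bound gives $\Pr\{|S_B|<k\}\le e^{-k/4}$. Given $S_B$, the inputs it indexes are independent draws from $P_B$. By Lemma 1, except with probability $2e^{-k/512}$, we have
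$$|S_B|\ge k\quad\text{and}\quad D_t(P_B,\widehat P_{S_B})\le1/16.\tag{6}$$
The probability that (6) fails for some $B\in\mathcal B$ is at most
$$4\cdot2^{c_1dj}e^{-(c_1+4)\ell_{d,j}}\le\tfrac\delta2e^{-dj}.$$
Thus (6) holds for all relevant $d,j,B$ with probability at least $1-\delta/2$.

Now let $A$ be as in the statement. By maximality, $D_t(P_A,P_B)\le1/8$ for some $B\in\mathcal B$. By (6) and the monotonicity of $\mathsf d$, the set $S_B$ is admissible. Hence $D_t(\widehat P_{S_B},\widehat P_S)\le1/8$ for some $S\in\mathcal S_{d,j}$. The three distances add up to at most $5/16$. ∎

For $f,g\in\mathcal F$, let
$$W_{d,j}(f,g)=\max\big\{|S|:\ S\in\mathcal S_{d,j},\ \widehat P_S|\psi_{f,g}|\ge11/16\big\}.$$
This is the size of the largest representative on which $f$ and $g$ differ substantially.

**Proposition 1.** *On the event of Lemma 3, the following holds for all $f,g\in\mathcal F$. Suppose $|f-g|\ge t$ on a measurable set $A'$ with $\mathsf d(A')\le d$ and $p=P(A')>0$. Then, for some integer $1\le j\le2\log(e/p)$,*
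$$np\le4c_2\,\ell_{d,j}+4\,W_{d,j}(f,g).$$

*Proof.* Choose $j$ with $2^{1-j}\le p<2^{2-j}$. Then $1\le j\le2\log(e/p)$ and $np\le4n2^{-j}$. If $n2^{-j}<c_2\ell_{d,j}$, we are done. Otherwise Lemma 3 gives $S\in\mathcal S_{d,j}$ with $D_t(P_{A'},\widehat P_S)\le5/16$. Since $P_{A'}|\psi_{f,g}|=1$, we get $\widehat P_S|\psi_{f,g}|\ge11/16$. Thus $W_{d,j}(f,g)\ge|S|\ge n2^{-j}$. ∎

## 4. Proofs of Main Results

For the upper bounds, it remains to control $W_{d,j}$ for each algorithm.

### 4.1 Convergence analysis of classification with Massart noise

**Proof of Theorem 1.** Condition on the inputs. For $S\in\mathcal S_{d,j}$, let
$$Z_S=\sup_{f\in\mathcal F}\Big|\sum_{i\in S}(y_i-f_\rho(x_i))f(x_i)\Big|.$$
Symmetrization and (1) give $\mathbb EZ_S\le C\sqrt{d|S|}$. McDiarmid's inequality gives $Z_S\le\mathbb EZ_S+\sqrt{2|S|u}$ except with probability $e^{-u}$. Take $u=(c_1+1)dj+\log(4/\delta)$ and use (5). With probability at least $1-\delta/2$,
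$$Z_S\le c_3\sqrt{|S|\,\ell_{d,j}}\qquad\text{for all }d,j\text{ and }S\in\mathcal S_{d,j}.$$
We work on this event and that of Lemma 3.

Since $f_\rho(f-f_c)\le0$ for every $f\in\mathcal F$, we have $R_S(f_c)\le2Z_S$. The objective in (2) is therefore at most $2c_3$ at $f_c$, and so also at $\hat f$. Taking $f=f_c$ in $R_S(\hat f)$ gives
$$2h|S|\,\widehat P_S(\hat f\ne f_c)-2Z_S\le R_S(\hat f)\le2c_3\sqrt{|S|\,\ell_{d,j}}.$$
Here $|\psi_{\hat f,f_c}|$ is the indicator of $\{\hat f\ne f_c\}$. If its $\widehat P_S$-mean is at least $11/16$, the display forces $|S|\le C\ell_{d,j}/h^2$. Hence $W_{d,j}(\hat f,f_c)\le C\ell_{d,j}/h^2$.

Let $A'=A\cap\{\hat f\ne f_c\}$ and $p=P(A')$. If $p\le d_A/(nh^2)$, the claim holds. Otherwise $\log(e/p)\le2\operatorname{Log}(nh^2/d_A)$. Proposition 1 with $d=d_A$ gives
$$np\le Ch^{-2}\big(d_A\log(e/p)+\log(1/\delta)\big),$$
which proves the theorem. ∎

If $g$ agrees with $f_c$ on the sample, then $W_{d,j}(g,f_c)=0$, which gives the Remark. For a set system, apply this to the $\pm1$ indicators of its members together with $f_c\equiv-1$. Adding this function raises each VC dimension by at most one.

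### 4.2 Convergence analysis of classification with general noise

A class $\mathcal C\subseteq\{0,1,*\}^n$ of partial concepts *shatters* $V\subseteq[n]$ if every element of $\{0,1\}^V$ is the restriction of a member of $\mathcal C$. We use the following theorem of Alon et al. (2021).

**Lemma 4.** *Suppose $\mathcal C$ shatters no set of more than $v\ge1$ points. Then there is $\bar{\mathcal C}\subseteq\{0,1\}^n$ with $\log|\bar{\mathcal C}|\le Cv\log^2n$ such that each member of $\mathcal C$ agrees with some member of $\bar{\mathcal C}$ on all coordinates where it is not $*$.*

**Proposition 2.** *For every $d\in[n]$, $\log|\mathcal T_d|\le Cd\log^2n$.*

*Proof.* To each pair $S\subseteq U_{f,g}$ in the definition of $\mathcal T_d$, associate the partial concept that is $1$ on $S$, $0$ outside $U_{f,g}$, and $*$ elsewhere.

Suppose these concepts shatter $V$, with $|V|\ge d$. The all-ones pattern places $V$ inside one of the sets $S$, so $\mathcal F$ has VC dimension at most $d$ on the inputs indexed by $V$. Moreover, every subset of $V$ has the form $V\cap U_{f,g}$, which is determined by the traces of $f$ and $g$. Sauer's lemma gives $2^{|V|}\le(e|V|/d)^{2d}$, so $|V|\le10d$. The supports of the vectors supplied by Lemma 4 then form a family with the required property. ∎

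**Proof of Theorem 2.** For each $d\in[n]$, fix $h_d\in(0,1]$ attaining the infimum in the theorem, with $d$ in place of $d_A$, up to a factor of two. Let $n_d=\#\{i:|f_\rho(x_i)|<h_d\}$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta/4$,
$$n_d\le2n\pi(h_d)+CL_d\qquad\text{for all }d\in[n].\tag{7}$$

For the analysis only, draw independent uniform variables $v_i\in[0,1]$ and put $b_i=\mathbf 1\{v_i\le|f_\rho(x_i)|\}$. Apply Hoeffding's inequality conditionally on the inputs, together with Proposition 2. With probability at least $1-\delta/4$, all $d\in[n]$ and $T\in\mathcal T_d$ satisfy
$$\Big|\sum_{i\in T}(y_i-f_\rho(x_i))\Big|\le c_4\sqrt{|T|L_d},\qquad\sum_{i\in T}(b_i-|f_\rho(x_i)|)\le c_4\sqrt{|T|L_d}.\tag{8}$$
The first inequality shows that the objective in (3) is at most $c_4$ at $f_c$, and hence at $\tilde f$.

Suppose a nonempty $T\in\mathcal T_d$ lies in $U_{f_c,\tilde f}$ or in $U_{\tilde f,f_c}$. Then $\tilde f=-f_c$ is constant on $T$, so (3) and (8) give
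$$\sum_{i\in T}|f_\rho(x_i)|\le2c_4\sqrt{|T|L_d}.$$
If $|T|\ge2n_d$, the left side is at least $h_d|T|/2$. In either case $|T|\le2n_d+16c_4^2L_d/h_d^2$. Using (7) and (8), we obtain
$$\sum_{i\in T}b_i\le3c_4\sqrt{|T|L_d}\le C\,\Gamma_d,\qquad\text{where }\ \Gamma_d=\frac{L_d}{h_d}+\sqrt{n\pi(h_d)L_d}.\tag{9}$$

Now apply Section 3 with $t=1$ to the sample $(x_i,v_i)$ in $\mathcal X\times[0,1]$, viewing $\mathcal F$ as functions of the first coordinate. Let $\Omega=\{(x,v):v\le|f_\rho(x)|\}$. Give a subset of $\Omega$ the complexity $d_B$, where $B$ is its projection on $\mathcal X$, and give every other set infinite complexity. This is a complexity in the sense of Definition 1. The event of Lemma 3 holds together with (7) and (8) with probability at least $1-\delta$.

Consider a set $S$ counted in $W_{d,j}(\tilde f,f_c)$. It is admissible, so $b_i=1$ on $S$ and $\mathcal F$ has dimension at most $d$ on its inputs. One of $U_{f_c,\tilde f}$ and $U_{\tilde f,f_c}$ contains a subset $S'\subseteq S$ with $|S'|\ge\frac{11}{32}|S|$. Some $T\in\mathcal T_d$ lies between $S'$ and that set, and (9) gives $|S'|\le C\Gamma_d$. Thus $W_{d,j}(\tilde f,f_c)\le C\Gamma_d$.

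Finally, the set $A'=\{(x,v)\in\Omega:x\in A,\ \tilde f(x)\ne f_c(x)\}$ has mass $p=\mathcal E_A(\tilde f)$ and complexity at most $d=d_A$. The theorem is immediate if $d>n$ or $p\le1/n$. Otherwise the index in Proposition 1 satisfies $j\le4\log n$. Then $\ell_{d,j}\le4L_d\le4\Gamma_d$, and $np\le C\Gamma_d$ follows. ∎

### 4.3 Convergence analysis of regression

**Proof of Theorem 3.** Let $\delta'=\delta/(2n)$, and note that there are at most $2n$ scales. Given the inputs, each sum in (4) at $g=f_\rho$ is sub-Gaussian with variance proxy $\sigma^2|S|$. Its absolute value exceeds $\sigma\sqrt{2|S|u}$ with probability at most $2e^{-u}$. By (5), there are at most $2\cdot2^{c_1dj}e^{2d}$ such sums for each $(t,d,j)$. Taking $u=(c_1+3)dj+\log(8/\delta')$ shows that, with probability at least $1-\delta/2$,
$$\Phi(f_\rho)+\Phi(f_{\mathbf z})\le2\Phi(f_\rho)+1\le C\sigma.$$
We also impose the event of Lemma 3 at every scale, with $\delta'$ in place of $\delta$. This excludes a further probability of at most $\delta/2$.

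Fix a scale $t$ and a set $S$ counted in $W_{d,j}(f_{\mathbf z},f_\rho)$. Choose $f,f'\in\mathcal N^t_S$ within $t/256$ of $f_{\mathbf z}$ and $f_\rho$, respectively, and put $\psi=\psi^t_{f,f'}$. Then $\widehat P_S|\psi|\ge\frac{11}{16}-\frac1{128}=\frac{87}{128}$. Since $|\psi|\le1$ and $\psi\cdot(f-f')\ge t\psi^2$,
$$\widehat P_S\big[\psi\,(f_{\mathbf z}-f_\rho)\big]\ge t\,\widehat P_S\psi^2-\frac t{128}\ge t\Big(\frac{87}{128}\Big)^2-\frac t{128}\ge\frac{2t}5.$$
By (4), the left side is at most $(\Phi(f_\rho)+\Phi(f_{\mathbf z}))\sqrt{\ell'_{d,j}/|S|}$. Therefore
$$W_{d,j}(f_{\mathbf z},f_\rho)\le C\sigma^2\ell'_{d,j}/t^2.\tag{10}$$

Now let $0<t\le2$ be arbitrary, let $A'=A\cap\{|f_{\mathbf z}-f_\rho|\ge t\}$, and let $p=P(A')$. The claim is immediate if $t<1/n$, $p\le1/n$ or $H_A(t/512)=\infty$. Otherwise choose a scale $t'\in[t/2,t]$. At that scale, $A'$ has complexity $d\le H_A(t/512)+1$. Proposition 1 and (10) give $np\le C\sigma^2\ell'_{d,j}/t^2$ for some $j\le4\log n$, as required. ∎

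**Proof of Corollary 1.** Theorem 3 gives $P_A(|f_{\mathbf z}-f_\rho|\ge t)\le\min\{1,(\tau/t)^{2+\beta}\}$ for all $t>0$, where $\tau^{2+\beta}=C_\beta\sigma^2B\log(n/\delta)/(nP(A))$. Integrating against $2t\,dt$ bounds the squared error by $(1+2/\beta)\tau^2$. ∎

To compare with specialists, we bound their risk from below in terms of the same entropy.

**Lemma 5.** *Let $k\ge1$, $0<t\le1$ and $I(t)=\lceil\log_2(2/t)\rceil$. Then*
$$\min\Big\{t^2,\ \frac{\sigma^2H_A(t)}{k\,I(t)}\Big\}\le512\Big(\bar r_A(k)+\frac{\sigma^2}k\Big).$$

*Proof.* Fix a finitely supported $Q$ on $A$. Write $N(s)=N(\mathcal F,\|\cdot\|_Q,s)$ and $G=\log N(t)/I(t)$. It suffices to bound $\min\{t^2,\sigma^2G/k\}$ by the right side, so we may assume $G\ge128$.

Since $N(s)=1$ for $s\ge2$, telescoping gives some $s=2^it\in[t,2)$ with $N(s)/N(2s)\ge e^G$. Cover $\mathcal F$ by $N(2s)$ balls of radius $2s$. In each ball take a maximal subset of $\mathcal F$ with mutual distances greater than $s$. Together these subsets form an $s$-cover. One of them therefore has at least $e^G$ elements, with mutual distances in $(s,4s]$.

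Let $l=\lfloor\min\{k,\sigma^2G/(32s^2)\}\rfloor$, which is at least one. The laws of $l$ observations under any two of these functions have Kullback–Leibler divergence at most $8ls^2/\sigma^2\le G/4$. By Fano's inequality, every test among them errs with average probability at least $1/2$. Hence $r_A(l)\ge s^2/8$, and
$$\bar r_A(k)\ge\frac{ls^2}{8k}\ge\min\Big\{\frac{s^2}{16},\frac{\sigma^2G}{512k}\Big\}.$$
Since $s\ge t$, this proves the lemma. ∎

**Proof of Theorem 4.** By Theorem 3,
$$\|f_{\mathbf z}-f_\rho\|_{P_A}^2\le\frac1{n^2}+C\int_{1/n}^2\bigg(\min\Big\{t^2,\frac{\sigma^2H_A(t/512)\log n}{k}\Big\}+\frac{\sigma^2\log(n/\delta)}k\bigg)\frac{dt}t.$$
On this range $I(t/512)\le C\log n$. Lemma 5 at $t/512$ bounds the minimum by $C(\log n)^2(\bar r_A(k)+\sigma^2/k)$. Integration contributes one more factor of $\log n$, and $n^{-2}\le\sigma^2/k$. ∎

### 4.4 Lower bounds

Let $\mathrm{kl}$ denote the divergence between Bernoulli laws. For $0<h\le1/2$,
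$$\mathrm{kl}\Big(\frac{1+h}2,\frac{1-h}2\Big)=h\log\frac{1+h}{1-h}\le2.2\,h^2.\tag{11}$$

**Proof of Theorem 5.** (a) Let $P$ be uniform on $[0,1]$, let $A=[0,1/4]$, and let $f_\rho\equiv-1/3$. The class consists of $f_c\equiv-1$ and the $\pm1$ indicators of the sets $A\cup B$, where $B$ is a finite union of rational intervals. Then $d_A=1$.

The training error of $f_c$ is an average of independent Bernoulli variables with mean $1/3$. The other hypotheses can almost surely fit all labels outside $A$. Their least training error is therefore the fraction of examples with $x_i\in A$ and $y_i=-1$, which has mean $1/6$. By Hoeffding's inequality, the two errors lie on opposite sides of $1/4$ with probability at least $1-2e^{-n/72}$. Every empirical risk minimizer then equals $+1$ on $A$.

(b) Let $N=1/\varepsilon$, so that $N\ge\max\{2^{12},\sqrt M\}$. Let $P$ be uniform on $[d]\times[N]$. For $\tau\in[N]^d$, let $f_\tau$ be the $\pm1$ indicator of $A_\tau=\{(a,\tau_a):a\in[d]\}$. These functions form a class of VC dimension $d$, and $P(A_\tau)=\varepsilon$. Consider the distributions with $f_\rho=hf_\tau$, and suppose that both inequalities fail for every $\tau$, with $A=A_\tau$.

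Draw $\tau$ and $a$ uniformly. Obtain $\tau'$ by replacing $\tau_a$ with a uniformly chosen different value. Let $q$ and $q'$ be the probabilities that $g(a,\tau_a)=1$ when the data come from $\tau$ and $\tau'$, respectively. Failure of the first inequality gives $q>1/2$. Given $\tau'$, the point $(a,\tau_a)$ is uniform outside $A_{\tau'}$, so failure of the second gives $q'<2/\sqrt N$. Thus
$$\mathrm{kl}(q,q')\ge q\log\frac1{q'}-\log2>\frac14\log N-\frac32\log2\ge\frac18\log N.$$
On the other hand, $f_\tau$ and $f_{\tau'}$ differ at only two points. Convexity, data processing and (11) give
$$\mathrm{kl}(q,q')\le\frac{5M}N\le\frac{\log M}{16}\le\frac18\log N,$$
a contradiction.

(c) Let $K=\lceil4\sqrt n\rceil$, $N=100n^2$, and let $P$ be uniform on $[N]\times[K]$. Draw $s\in\{\pm1\}$ and $\tau\in[K]^N$ uniformly. Put $A=\{(a,\tau_a):a\in[N]\}$, $f_\rho=s\mathbf 1_A$ and $f_c\equiv s$. Let $x_0$ be an independent test point.

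With probability at least $0.99$, the points $x_0,\dots,x_n$ have distinct first coordinates. Condition on such inputs. The events $\{x_i\in A\}$ are then independent, each of probability $1/K$. Given $s$, the training labels are independent signs with mean $s/K$, and they are independent of $\{x_0\in A\}$.

By (11) and Pinsker's inequality, the label laws for $s=1$ and $s=-1$ have total variation distance at most $\sqrt{1.1n/K^2}\le0.27$. Hence $g(x_0)\ne s$ with conditional probability at least $0.365$. The average of $\mathbb E\,\mathcal E_A(g)$ over $(s,\tau)$ is therefore
$$\Pr\{x_0\in A,\ g(x_0)\ne s\}\ge\frac{0.99\cdot0.365}{K}\ge\frac1{3K}.$$
Some fixed pair $(s,\tau)$ attains at least this value. ∎
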